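# How many coincidences does parallel trends require? Exact counts from causal diagrams in linear Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

Renson, Dukes and Shahn (2025) proposed three graphical conditions for screening the parallel trends assumption. The third excludes an arrow from the pre-treatment to the post-treatment outcome, on the ground that parallel trends would then be a coincidence. We ask how far such reasoning can go by counting coincidences. The count is the codimension of the set of parameters at which parallel trends holds for every treatment mechanism the diagram allows.

For linear Gaussian models we give an exact graphical formula, for any two-period diagram and any covariate set. If the pre-treatment outcome has no children, is a parent of the post-treatment outcome, or is adjusted for, the count is the largest number of disjoint confounding treks minus the number of covariates. In general, computing it is NP-hard. In the tractable cases without covariates, under a uniform prior on a large box, a count of $k$ puts the probability of worst-case bias below $\epsilon$ between orders $\epsilon^{k}$ and $\epsilon^{k/2-o(1)}$. Neither multiple of $k$ can be improved.

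Finally, without covariates, adding the disputed arrow never raises the count in linear Gaussian models, and can lower it from any number to one. In nonparametric models with finitely valued causes, it leaves the count unchanged on every diagram that passes the three conditions, although it can raise the count when the second condition fails.

## 1 Introduction

Difference-in-differences (DID) tolerates unmeasured confounding that is equally strong, on the additive scale, before and after treatment. This requirement, called parallel trends, equates quantities that a causal diagram leaves free. Renson, Dukes and Shahn (2025), henceforth RDS, asked what a diagram can nevertheless say about it. They assume linear faithfulness, meaning that d-connected variables have nonzero conditional covariance. For studies with unmeasured confounding, they arrive at three conditions:

1. There is no arrow from the pre-treatment outcome $Y_0$ to the treatment $A$.
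2. The two outcomes have the same minimally sufficient adjustment sets.
3. There is no arrow from $Y_0$ to the untreated post-treatment outcome $Y_1^0$. We call this the *lag arrow*.

All three rest on the view that exact cancellations are implausible. For Condition 3 the argument is informal. RDS show that inserting the lag arrow into a partially linear model, with everything else fixed, destroys parallel trends. They conclude that parallel trends with the arrow would be a "remarkable coincidence", and conjecture the same for nonparametric models.

However, parallel trends needs an exact cancellation with or without the arrow. Suppose treatment depends on one confounder $U$, and

$$Y_0=\pi_0U+\varepsilon_0,\qquad Y_1^0=\pi_1U+\alpha Y_0+\varepsilon_1 .$$

Parallel trends says $\pi_1=\pi_0$ without the arrow, and $\pi_1=(1-\alpha)\pi_0$ with it. Each is one equation. To compare diagrams, one needs to know how many equations each forces on its parameters. This is not simply the number of confounders. One cancellation can close many paths, and other cancellations are impossible because variances are positive.

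In this paper we find that number exactly for linear Gaussian models (Theorem 1). It is a lower bound on what must be assumed, beyond the diagram, to obtain parallel trends without restricting the treatment mechanism. It is a maximum flow when $Y_0$ has no children, is a parent of $Y_1^0$, or is adjusted for. It is NP-hard to compute once Condition 1 may fail (Theorem 2). In the tractable cases without covariates, it determines the exponent of the prior probability of approximate parallel trends within a sharp factor of two (Theorem 3).

We then examine the conjecture, read as the claim that the lag arrow makes parallel trends a greater coincidence. So read, it is false in linear Gaussian models. It is also false in finitely valued nonparametric models whenever the diagram without the arrow passes the three conditions (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the models. Section 4 states the results, Section 5 applies them to the example of RDS, and Section 6 discusses limitations. The longer proofs are in the appendices.

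## 2 Previous literature

Besides RDS, our starting point is Ghanem, Sant'Anna and Wüthrich (2026, Theorem 3.1). They show that parallel trends holds for all selection mechanisms exactly when the untreated trend is mean independent of the determinants of selection. Kim and Steiner (2021) derive the required equalities among path coefficients in several small linear models, including one with the lag arrow. Rodrigues and Hatfield (2026) take some such equalities as known and use the diagram to choose covariates. They remark that perfect offsetting becomes less plausible as covariates accumulate. To our knowledge, the number of equalities needed in a general diagram has not been determined.

Treating lower-dimensional parameter sets as coincidences is the usual defense of faithfulness (Spirtes et al., 2001; Meek, 1995). Uhler et al. (2013) and Lin et al. (2014) study the volume of parameters at which a partial correlation is small. We take our measure of approximate coincidence from them. Drton et al. (2024) decompose the hypersurface on which one partial correlation vanishes. Parallel trends makes several covariances vanish together, so even the dimension of the solution set is in question. For the related equation that a product of unconstrained matrices is zero, the dimension was found by Lehalleur and Rimányi (2024).

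We use the trek systems and doubled graph of Sullivant, Talaska and Draisma (2010). Their theorem gives the rank of a covariance submatrix at generic parameters, whereas our count ranges over exceptional parameters too. Our hardness proof exploits the need to cut some paths while preserving another, an idea familiar from Duan and Xu (2014).

## 3 Methods

### 3.1 Causal diagrams

A *diagram* $G$ is a directed acyclic graph on nodes $V\cup\{A\}$, representing the single world intervention graph for $a=0$. The set $V$ contains $Y_0$ and $Y_1^0$, and from now on we write $Y_1$ for $Y_1^0$. Neither $A$ nor $Y_1$ has children. No other restriction is imposed.

We write $X_i$ for the variable at node $i$, and $pa$ and $ch$ for parents and children. Let $P=pa(A)$. A set is *sufficient* for an outcome if it d-separates that outcome from $A$. If $G$ lacks the lag arrow, $G^+$ denotes $G$ with that arrow added.

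### 3.2 Difference-in-differences

Let $\Delta=Y_1-Y_0$. Let $Z\subseteq V\setminus\{Y_1\}$ be a possibly empty set of covariates, which may overlap $P$ and may contain $Y_0$. Given $X_V$, the binary treatment equals one with probability $e(X_P)\in(0,1)$.

**Definition 1 (Parallel trends).** $\mathbb E(\Delta\mid A,X_Z)=\mathbb E(\Delta\mid X_Z)$ for every propensity function $e$.

This is the notion of Ghanem et al. It is also the one used in the proofs of RDS, whose Appendix A varies the propensity score.

### 3.3 Data-generating models

In the *linear Gaussian model*,

$$X_j=\sum_{i\to j}\lambda_{ij}X_i+\varepsilon_j,\qquad j\in V,$$

with independent errors $\varepsilon_j\sim N(0,\omega_j)$. Intercepts play no role and are omitted. The parameter $\theta=(\lambda,\omega)$ ranges over the set $\Theta$ of all real coefficients and positive variances.

In the *finite nonparametric model*, each variable in $V\setminus\{Y_1\}$ takes values in a fixed finite set of real numbers. Their conditional probability tables, collected in $\phi$, are positive and otherwise arbitrary. The regression function $\mu$ of $Y_1$ on its parents is also arbitrary, and the parameter is $(\phi,\mu)$. We use this model only with $Z=\emptyset$.

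### 3.4 Counting coincidences

**Definition 2 (Count).** $c(G,Z)$ is the codimension in $\Theta$ of the set of parameters satisfying parallel trends. It is $\infty$ if that set is empty.

We write $c(G)$ when $Z=\emptyset$. In that case, $c_f(G)$ is the codimension of the set of solutions that are also linearly faithful on $V$, and $c_{np}(G)$ is the count in the finite nonparametric model. Note that $c$ charges one for a vanishing coefficient, as for any other equation, so $c(G)\le c_f(G)$.

All these sets are semialgebraic. Their dimension is therefore preserved by injective semialgebraic maps and is additive over fibers of constant dimension (Bochnak et al., 1998).

For approximate parallel trends, take $Z=\emptyset$. The bias of DID is $\operatorname{Cov}(A,\Delta)/\operatorname{Var}(A)$, and we measure its worst case by the numerator:

$$b=\sup_e|\operatorname{Cov}(A,\Delta)|=\tfrac12\,\mathbb E\,\big|\mathbb E(\Delta\mid X_P)-\mathbb E\Delta\big|. \tag{1}$$

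Parallel trends means $b=0$. Let $F_G(\epsilon)$ be the prior probability that $b\le\epsilon$.

In the linear Gaussian model, the prior is uniform on the box $|\lambda_{ij}|\le r$, $1/r\le\omega_j\le r$, where $r>1$. In the finite nonparametric model, $\phi$ has any prior, the same for $G$ and $G^+$. Independently of $\phi$, the values of $\mu$ are independent and uniform on $[-r,r]$, where $r>\max|Y_0|$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $\epsilon\in(0,1)$.

### 3.5 Prior results

Both lemmas concern the linear Gaussian model. Let $R=\Delta-\mathbb E(\Delta\mid X_Z)$.

**Lemma 1 (Gaussian form of Ghanem et al., Theorem 3.1).** Parallel trends holds if and only if $\operatorname{Cov}(X_p,R)=0$ for all $p\in P$.

*Proof.* Parallel trends gives $\mathbb E\{e(X_P)R\}=0$. Take $e$ to be a strictly increasing function of $X_p$. Since $\mathbb E(R\mid X_p)$ is a multiple of $X_p$, that multiple must be zero. Conversely, if the covariances vanish, then $R$ is independent of $(X_P,X_Z)$, and hence of $(A,X_Z)$. ∎

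A *trek* is a pair of directed paths, called its sides, that start at a common node, called its top. Either side may have length zero, and the two sides may overlap. Let $\Sigma$ be the covariance matrix of $X_V$.

**Lemma 2 (Sullivant et al., 2010).** Let $|I|=|J|=k$. The polynomial $\det\Sigma_{IJ}$ in $\theta$ is not identically zero if and only if there are $k$ treks whose first sides end in $I$ and are pairwise node-disjoint, and whose second sides end in $J$ and are pairwise node-disjoint.

## 4 Results

Sections 4.1–4.4 concern the linear Gaussian model. Section 4.5 treats both models.

### 4.1 Preliminaries: patterns of cancellation

Let $O=\{Y_0,Y_1\}\setminus Z$. Write

$$R=\sum_i d_iX_i=\sum_i u_i\varepsilon_i,\qquad w_i=\operatorname{Cov}(X_i,R).$$

Thus $u_i$ is the total effect of $X_i$ on $R$. Outside $Z$ the coefficients $d_i$ are fixed: $1$ at $Y_1$, $-1$ at $Y_0$, and zero elsewhere. The structural equations give

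$$u_i=d_i+\sum_{j:\,i\to j}\lambda_{ij}u_j, \tag{2}$$

$$w_j=\omega_ju_j+\sum_{i:\,i\to j}\lambda_{ij}w_i, \tag{3}$$

where the sums run over arrows within $V$. For each $\theta$, these equations and the normal equations $w_Z=0$ determine $(u,w,d_Z)$ uniquely and smoothly.

The *pattern* of $\theta$ is the pair $S=\{i:u_i\neq0\}$, $T=\{i:w_i\ne0\}$. For any pair $(S,T)$ of subsets of $V$, call an arrow *live* if its tail is in $T$ and its head is in $S$.

**Definition 3 (Admissible pair).** The pair $(S,T)$ is *admissible* if:

- (a) $T$ is disjoint from $P\cup Z$, and each node of $T\setminus S$ has a parent in $T$.
- (b) A node of $V\setminus Z$ with no child in $S$ belongs to $S$ if and only if it belongs to $O$.
- (c) Each node of $S$ is joined to a node of $O\cap T$ by a path of live arrows. Directions are ignored, and length zero is allowed.

The *cost* of any pair is $|B_1|+|B_2|-|Z|$, where

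$$B_1=\{O\cup Z\cup pa(S)\}\setminus S,\qquad B_2=\{S\cup ch(T)\}\setminus T .$$

In words, $B_1$ lists the nodes where a total effect must cancel, and $B_2$ lists those where a covariance must cancel. Requirement (c) expresses the positivity of the error variances.

**Lemma 3 (Patterns).** Let $\Theta_{S,T}$ be the set of parameters that satisfy parallel trends and have pattern $(S,T)$. It is nonempty if and only if $(S,T)$ is admissible. In that case it is a smooth manifold whose codimension is the cost of $(S,T)$.

The proof is in Appendix A. Its main step is to view the products $w_i\lambda_{ij}u_j$ as a flow that carries the variance of $R$ from the error terms to the outcomes.

### 4.2 The exact count

A *confounding trek* is a trek with an *outcome side* ending in $O\cup Z$ and a *selection side* ending in $P\cup Z$. Let $O^*$ be the set of members of $O$ with no children in $G$, where $A$ counts as a child.

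Confounding treks are *disjoint* if no two selection sides share a node, and no two outcome sides share a node outside $O^*$. Let $k(G,Z)$ be the largest number of disjoint confounding treks. It can be computed by one maximum flow.

Call $(G,Z)$ *regular* if $Y_0$ has no children, or the lag arrow is present, or $Y_0\in Z$.

**Theorem 1 (Exact count).** In the linear Gaussian model:

1. For every $G$ and $Z$, the count $c(G,Z)$ is the least cost of an admissible pair, and is $\infty$ if there is none.
2. If $(G,Z)$ is regular, then
$$c(G,Z)=k(G,Z)-|Z|.$$

Part 1 follows from Lemma 3, since there are finitely many patterns. Part 2 is proved in Appendix B.

In words, without covariates each disjoint confounding trek in a regular diagram costs one equation, and no arrangement of cancellations is cheaper. For example, $n$ independent causes of treatment that act directly on two childless outcomes cost $n$. If they all act through one mediator, they cost one.

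### 4.3 Selection on the pre-treatment outcome

One might hope for an equally simple rule on all diagrams. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule exists.

**Theorem 2 (Hardness).** Given a diagram $G$ and an integer $n$, deciding whether the linear Gaussian count satisfies $c(G)\le n$ is NP-complete. This holds even when $A$ is the only child of $Y_0$.

The proof is in Appendix C. In these diagrams, selection on $Y_0$ creates a bias that can be offset only by correlation between $Y_0$ and $Y_1$. A path between the outcomes must therefore stay open while other paths are cancelled, and choosing that path is hard.

### 4.4 Approximate parallel trends

In practice a small bias suffices. The count also controls how often the bias is small, although not exactly.

**Theorem 3 (Approximate parallel trends).** Consider the linear Gaussian model with $Z=\emptyset$.

1. Let $G$ be regular with $k=c(G)\ge1$. For every sufficiently large $r$ and every $0<s<1/2$,
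$$\epsilon^{k}\lesssim F_G(\epsilon)\lesssim\epsilon^{sk}.$$
2. For each $k\ge1$, some regular diagram has $c(G)=k$ and $F_G(\epsilon)\asymp\epsilon^k$.
3. For each $s>1/2$, some regular diagram has $c(G)\ge 1$ and $F_G(\epsilon)\gtrsim\epsilon^{s\,c(G)}$.

The diagrams in parts 2 and 3 can be chosen to satisfy Conditions 1–3.

The proof is in Appendix D. The factor of two arises because an arrow can lie on the outcome side of one trek and the selection side of another. A single small coefficient then weakens both.

### 4.5 The lag arrow

**Theorem 4 (Lag arrow).** Let $G$ lack the lag arrow, and let $Z=\emptyset$.

1. In the linear Gaussian model,
$$c(G^+)\le c(G),\qquad c_f(G^+)\le c_f(G),\qquad F_{G^+}(\epsilon)\gtrsim F_G(\epsilon).$$
For each $n\ge1$ there is a diagram with $c(G)=n$ and $c(G^+)=1$.
2. Suppose some subset of $pa(Y_1)$ is sufficient for both outcomes in $G$, as is the case whenever $G$ satisfies Conditions 1–3. Then, in the finite nonparametric model,
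$$c_{np}(G^+)=c_{np}(G),\qquad F_{G^+}(\epsilon)\asymp F_G(\epsilon).$$
3. The hypothesis of part 2 cannot be dropped. Let $G$ be $Y_0\leftarrow U_3\to A\leftarrow U_4\to Y_1$, where $U_3$, $U_4$ and $Y_0$ each take $n\ge3$ values. Then $c_{np}(G)=2(n-1)$, while $c_{np}(G^+)\ge 3n^2/4-1$.

The proof is in Appendix E. The theorem is consistent with the calculation of RDS, which adds the arrow while fixing the rest of the equation for $Y_1$. Their calculation shows that the set of solutions moves as the lag coefficient changes. Parts 1 and 2 show that it does not become thinner.

### 4.6 Summary of conditions

For linear Gaussian models without covariates, the three conditions affect the count as follows.

*Condition 1.* When the lag arrow is present, adding $Y_0\to A$ raises the count by at most one, since it adds one possible endpoint for selection sides. Without the lag arrow, it can make the count infinite (Section 5).

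*Condition 2.* When $Y_0$ has no children, $k(G,\emptyset)$ depends on the arrows into the outcomes only through $pa(Y_0)\cup pa(Y_1)$. Giving both outcomes this parent set produces a diagram that satisfies all three conditions and has the same count. In this case Condition 2 bears on which equations are needed, but not on how many.

*Condition 3.* Adding the lag arrow never raises the count, even among faithful models.

## 5 Counting coincidences for Medicaid expansion

Following RDS, consider four types of unmeasured cause. Type 1 affects $A$ and both outcomes, type 2 only the outcomes, type 3 only $A$ and $Y_0$, and type 4 only $A$ and $Y_1$. Suppose there are $n_j$ scalar causes of type $j$, none with parents. Theorem 1 gives the following counts.

| Arrows out of $Y_0$ | $c(G)$ |
|---|---|
| None | $n_1+n_3+n_4$ |
| To $Y_1$ only | $n_1+n_4+\min(n_3,1)$ |
| To $A$ and $Y_1$ | $n_1+n_4+1+\min(n_2,n_3,1)$ |
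| To $A$ only | $n_1+n_3+n_4+1$ if $n_2\ge1$, and $\infty$ otherwise |

The first three rows count disjoint treks. In the last row, (c) requires a parent of $Y_0$ in $T$, which must be of type 2. Each cause of another type lies in $B_1\cup B_2$, as does $Y_0$. This bound is attained when $T$ consists of $Y_1$ and the type 2 causes, and $S=T\cup\{Y_0\}$.

RDS discuss Medicaid expansion and state uninsurance rates, with political lean and location as type 1 causes. For illustration, treat these as two scalar Gaussian variables. Parallel trends then needs two equations. RDS also mention a possible type 3 cause, dependence on farming during a temporary drought. With $n\ge1$ such causes, the count is $2+n$ if uninsurance has no effect on the next year's rate. If it does have such an effect, the count is three, because a lag coefficient of one removes all $n$ causes from the trend. The diagram with the lag arrow thus needs fewer equations when $n\ge2$. Whether those particular equations are credible remains a subject-matter question.

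## 6 Discussion

In linear Gaussian models, a diagram determines exactly how many equations parallel trends requires. This measure gives Condition 3 no support. In finite nonparametric models, the lag arrow can raise the count only on diagrams that already fail Condition 1 or 2. A preference for omitting the arrow therefore needs a basis other than the size of the solution set.

RDS suggest one such basis, the stability of confounding effects over time. Our results do not dispute it. It is information outside the diagram, and a prior with a density does not express it. When $Y_0$ has no children and is not adjusted for, such information is easy to include. One deletes both arrows from any parent known to have the same coefficient at both times, as in Rodrigues and Hatfield (2026), and Theorem 1 counts the equations that remain.

Our analysis has limitations. The exact formula is for scalar linear Gaussian variables and two periods. For nonparametric models we compare counts but give no general formula. We also do not determine where the exponent of a given diagram lies between the two bounds of Theorem 3.

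## Appendix A: Proof of Lemma 3

**Necessity.** Requirement (a) follows from Lemma 1, $w_Z=0$ and (3). Requirement (b) follows from (2).

For (c), put $f_{ij}=w_i\lambda_{ij}u_j$, which vanishes unless $i\to j$ is live. At node $j$, multiply (3) by $u_j$ and (2) by $w_j$ to get

$$\omega_ju_j^2+\sum_i f_{ij}=u_jw_j=d_jw_j+\sum_l f_{jl}. \tag{4}$$

Sum (4) over a connected component $K$ of the graph on $V$ formed by the live arrows. The $f$ terms cancel, leaving

$$\sum_{j\in K}\omega_ju_j^2=\sum_{j\in K}d_jw_j.$$

If $K$ meets $S$, the left side is positive. Since $d_jw_j$ vanishes outside $O\cap T$, the component $K$ must meet that set.

**Sufficiency.** Let $(S,T)$ be admissible. Consider triples $(g,o,f)$ of real vectors supported on $S$, on $O\cap T$ and on the live arrows, respectively. Let $\mathcal L$ be the linear space of triples satisfying

$$g_j+\sum_i f_{ij}=o_j+\sum_l f_{jl}\qquad\text{for all }j\in V.$$

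Denote the common value by $m_j$. The left side vanishes outside $S$ and the right side outside $T$, so $m_j=0$ outside $S\cap T$.

By (c), we can send one unit of signed flow from each node of $S$ to $O\cap T$. Hence the elements of $\mathcal L$ with $g_j>0$ for all $j\in S$ form a nonempty open subset.

Next, none of the linear functionals $m_j$ ($j\in S\cap T$) and $o_j$ ($j\in O\cap T$) is identically zero on $\mathcal L$. If $j\in S\cap O\cap T$, take $g_j=o_j=1$ and all other entries zero. Otherwise $j\in T$ lies in exactly one of $S$ and $O$, so by (a) and (b) it has a child $l\in S$. Take $f_{jl}=1$ and $g_l=-1$, together with $g_j=1$ if $j\in S$, or $o_j=-1$ if $j\in O$.

We can therefore choose a triple with $g>0$ on $S$ and all these functionals nonzero. Define:

- $w_j=d_jo_j$ on $O\cap T$, $w_j=1$ on the rest of $T$, and $w_j=0$ elsewhere;
- $u_j=m_j/w_j$ on $S\cap T$, $u_j=d_j$ on $(S\cap O)\setminus T$, $u_j=1$ on the rest of $S$, and $u_j=0$ elsewhere;
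- $\omega_j=g_j/u_j^2$ on $S$, and $\omega_j=1$ elsewhere;
- $\lambda_{ij}=f_{ij}/(w_iu_j)$ on live arrows.

Then (4) holds at every node. Dividing by $w_j$ or $u_j$ gives (2) on $T$ and (3) on $S$, whatever values the remaining coefficients take.

It remains to solve (2) at $i\notin T$ and (3) at $j\notin S$. Start with all remaining coefficients zero. For (2), adjust $d_i$ if $i\in Z$, and otherwise adjust an arrow from $i$ into $S$. If neither is available, the equation already holds by (b). For (3), adjust an arrow from $T$ into $j$. If there is none, the equation already holds by (a). None of these arrows is live, and each adjustment affects only its own equation. The resulting $\theta$ has pattern $(S,T)$ and satisfies parallel trends by Lemma 1.

**Dimension.** Regard $\theta$, $d_Z$ and the nonzero entries $u_S,w_T$ as unknowns. The equations are (2) on $S\cup B_1$ and (3) on $T\cup B_2$, since all others read $0=0$. Assign a distinct unknown to each equation:

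- To (2) at $i$, assign $u_i$ if $i\in S$, and $d_i$ if $i\in Z\setminus S$. Otherwise assign some $\lambda_{ij}$ with $j\in S$.
- To (3) at $j$, assign $\omega_j$ if $j\in S$. Otherwise assign some $\lambda_{ij}$ with $i\in T$.

These arrows exist by (a), (b) and the definitions of $B_1,B_2$.

The unknowns assigned to (3) do not occur in (2), because $u_j=0$ for $j\notin S$. In the Jacobian with respect to the assigned unknowns, the block for (2) is triangular in a topological order and the block for (3) is diagonal. All diagonal entries are nonzero. The solutions therefore form a manifold of dimension

$$\dim\Theta+|Z|-|B_1|-|B_2|.$$

This manifold lies in the graph of a smooth function of $\theta$, so it projects diffeomorphically onto $\Theta_{S,T}$. ∎

## Appendix B: Proof of Theorem 1, part 2

Form a graph with two copies $i',i''$ of each $i\in V$. Include an arc $i'\to i''$ for each node, and arcs $j'\to i'$ and $i''\to j''$ for each arrow $i\to j$ within $V$. Confounding treks correspond to directed paths from $(O\cup Z)'$ to $(P\cup Z)''$. Call a set of nodes a *cut* if it avoids $(O^*)'$ and meets every such path. By the max-flow min-cut theorem, the smallest cut has size $k(G,Z)$.

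Call $(S,T)$ a *candidate* if $O^*\subseteq S$ and $T\cap(P\cup Z)=\emptyset$. For a candidate, the first node of such a path outside $S'\cup T''$ lies in $B_1'\cup B_2''$, so the latter set is a cut. Conversely, given a cut, the nodes reachable from $(O\cup Z)'$ without touching it define a candidate whose set $B_1'\cup B_2''$ is contained in the cut. The least cost of a candidate is thus $k(G,Z)-|Z|$.

Every admissible pair is a candidate, so it suffices to find an admissible candidate of least cost. Among candidates of least cost, choose one minimizing $|S|+|T|$.

*Requirements (a) and (b).* A node of $T\setminus S$ with no parent in $T$ could be deleted from $T$ without raising the cost. Likewise, a node of $S\setminus(O\cup Z)$ with no child in $S$ could be deleted from $S$. So neither exists. By regularity, a node of $O\setminus S$ can only be $Y_0$ with the lag arrow present, and then it has the child $Y_1\in S$.

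*Requirement (c).* First, $O^*\subseteq T$. Otherwise, adding the missing outcome to $T$ would give a candidate of lower cost, since that outcome has no children and is not in $P\cup Z$.

Suppose a live component $K$ meets $S$ but not $O\cap T$. Then $K$ avoids $O^*$, so $(S\setminus K,T\setminus K)$ is a candidate. No node outside $K$ enters $B_1$ or $B_2$ as a result of this deletion. Each $j\in K$ lies in $S\cup T$, and:

- If $j\in S$, all its parents in $T$ lie in $K$. After the deletion, $j\notin B_2$.
- If $j\in T$, all its children in $S$ lie in $K$, and $j\notin O\cup Z$. After the deletion, $j\notin B_1$.

Thus a node of $K$ lying in both $S$ and $T$ contributes nothing to the new cost, and a node lying in exactly one contributes at most one. The latter kind already contributed one. Indeed, $S\setminus T\subseteq B_2$, while a node of $K\cap(T\setminus S)$ is the tail of a live arrow and so lies in $B_1$. The cost has not risen and $|S|+|T|$ has fallen, a contradiction. ∎

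## Appendix C: Proof of Theorem 2

By Theorem 1, an admissible pair is a certificate, so the problem is in NP. We reduce from vertex cover (Karp, 1972).

Let $H$ be a graph with edges $h_1,\dots,h_m$, $m\ge1$, whose smallest vertex cover has size $\tau$. Put $N=2m+1$. Build a diagram with the following nodes besides $A,Y_0,Y_1$: a node $U$, a layer $\{x_{l,v}:v\in h_l\}$ for each $l\le m$, and nodes $p_{v,1},\dots,p_{v,N}$ for each vertex $v$ of $H$. Draw arrows:

- from $U$ to $Y_1$ and to both nodes of layer 1;
- from each node of layer $l<m$ to both nodes of layer $l+1$;
- from both nodes of layer $m$ to $Y_0$;
- from each $x_{l,v}$ to $p_{v,1},\dots,p_{v,N}$;
- from $Y_0$ and every $p_{v,a}$ to $A$.

Let $(S,T)$ be admissible. By (a) and (b), $Y_0\in S\setminus T$, and no $p_{v,a}$ lies in $S$. By (c), a live path joins $Y_0$ to $Y_1$. It avoids the nodes $p_{v,a}$, so it uses an arrow from each layer to the next layer, or from layer $m$ to $Y_0$. Hence $T$ meets every layer, and the vertices $v$ with some $x_{l,v}\in T$ cover $H$. For each of these vertices, all $N$ nodes $p_{v,a}$ lie in $B_2$. So does $Y_0$. Therefore $c(G)\ge N\tau+1$.

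Conversely, choose $v_l\in h_l$ from a smallest cover. Let

$$T=\{U,Y_1,x_{1,v_1},\dots,x_{m,v_m}\},\qquad S=T\cup\{Y_0\}.$$

This pair is admissible: (a) and (b) are immediate, and $S$ is the node set of a live path ending at $Y_1$. The set $B_1$ consists of the $m$ unchosen layer nodes. The set $B_2$ consists of those nodes, $Y_0$, and at most $N\tau$ nodes $p_{v,a}$. Therefore $c(G)\le N\tau+N$.

It follows that $\tau\le t$ if and only if $c(G)\le N(t+1)$. ∎

## Appendix D: Proof of Theorem 3

By (1), $b$ is a constant multiple of $(w_P^\top\Sigma_{PP}^{-1}w_P)^{1/2}$. On the box it is therefore within constant factors of $\|w_P\|$.

**Part 1, lower bound.** For large $r$, the interior of the box meets a manifold $\Theta_{S,T}$ of codimension $k$. The polynomial map $w_P$ vanishes there. Hence $b\le\epsilon$ on a tube of radius proportional to $\epsilon$ around a fixed piece of that manifold. The tube has volume of order $\epsilon^k$.

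**Part 1, upper bound.** Let $Q=pa(O^*)$. If the lag arrow is present, set $\beta_q=\lambda_{qY_1}-\mathbf 1\{q=Y_0\}$. If $Y_0$ has no children, set $\beta_q=\lambda_{qY_1}-\lambda_{qY_0}$, with absent coefficients equal to zero. In both cases

$$w_P=\Sigma_{PQ}\,\beta .$$

Under the prior, $\beta$ has bounded density and bounded support, and is independent of $\Sigma_{PQ}$.

Take $k$ disjoint confounding treks. No top lies in $O^*$, so we can remove the last node from each outcome side that ends in $O^*$. All outcome sides then end in $Q$ and are pairwise disjoint. By Lemma 2, $\Sigma_{PQ}$ has a $k\times k$ submatrix $D$ whose determinant is a nonzero polynomial.

Condition on $\Sigma_{PQ}$ and on the entries of $\beta$ outside the columns of $D$. Let $\sigma_1,\dots,\sigma_k$ be the singular values of $D$. In a basis of right singular vectors, the event $b\le\epsilon$ confines the $l$th remaining coordinate of $\beta$ to an interval of length $O(\min\{1,\epsilon/\sigma_l\})$. Thus

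$$F_G(\epsilon)\lesssim\mathbb E\prod_{l=1}^k\min\{1,\epsilon/\sigma_l\}\le\epsilon^{sk}\,\mathbb E|\det D|^{-s}.$$

It remains to show that the last expectation is finite. With $\Lambda=(\lambda_{ij})$, we have

$$\Sigma=(I-\Lambda)^{-\top}\operatorname{diag}(\omega)(I-\Lambda)^{-1},\qquad\det(I-\Lambda)=1.$$

By Jacobi's identity, each minor of $(I-\Lambda)^{-1}$ is, up to sign, a minor of $I-\Lambda$. It is therefore affine in each coefficient. By the Cauchy–Binet formula, $\det D$ has degree at most two in each parameter.

Every nonzero polynomial $h$ with this property has $|h|^{-s}$ integrable on a box when $s<1/2$. To see this, factor $h$ in its last variable $x$ as a leading coefficient times at most two factors $x-\zeta$, with $\zeta$ complex. The integral of $|x-\zeta|^{-2s}$ over a bounded interval is bounded uniformly in $\zeta$. By Cauchy–Schwarz, the claim reduces to the same claim for the leading coefficient, and induction on the number of variables finishes the proof.

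**Part 2.** Take $k$ parentless nodes, each pointing to $A$, $Y_0$ and $Y_1$. Then $c(G)=k$ and $w_p=\omega_p(\lambda_{pY_1}-\lambda_{pY_0})$, so $F_G(\epsilon)\asymp\epsilon^k$.

**Part 3.** Fix $L\ge2$ and $N=L^2$. For $1\le l\le L$ and $1\le a\le N$, create nodes $i_{l,a},j_{l,a}$ and arrows

$$i_{l,a}\to j_{l,a},\qquad j_{l,a}\to i_{l-1,a},\qquad j_{l,a}\to i_{l+1,a+1},$$

whenever the indices are in range. Arrows of the last two kinds increase $2a-l$, so the graph is acyclic. For each $a$, add nodes $p_a,q_a,t_a$ and arrows

$$p_a\to i_{L,a},\qquad j_{L,a}\to q_a,\qquad t_a\to i_{1,a}.$$

The parents of $A$ are all the $p_a$ and $q_a$. The parents of each outcome are all the $t_a$ and $j_{1,a}$. As in part 2, the outcomes have no children and the same parents, so the diagram is regular and Conditions 1–3 hold.

There are $N$ confounding treks with top $p_a$, a selection side of length zero, and an outcome side through positions $(L,a),\dots,(1,a)$. There are $N-L+1$ more with top $t_a$, outcome side $t_a\to Y_1$, and a selection side through $(1,a),\dots,(L,a+L-1)$ to $q_{a+L-1}$. These treks are disjoint, so

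$$c(G)\ge2N-L+1.$$

Let $0<\delta<1$. Consider the event that the coefficients of all arrows $i_{l,a}\to j_{l,a}$, $j_{1,a}\to Y_0$, $j_{1,a}\to Y_1$ and $j_{L,a}\to q_a$ are at most $\delta$ in absolute value. Its probability is a constant times $\delta^{N(L+3)}$.

On this event, $u(q_a)=0$ and $u(t_a)=O(1)$. Applying (2) in reverse topological order gives

$$u(j_{l,a})=O(\delta^l),\qquad u(i_{l,a})=O(\delta^{l+1}),\qquad u(p_a)=O(\delta^{L+1}).$$

Hence $w(p_a)=O(\delta^{L+1})$ and $w(t_a)=O(1)$. Applying (3) in topological order gives

$$w(i_{l,a})=O(\delta^{l-1}),\qquad w(j_{l,a})=O(\delta^l),\qquad w(q_a)=O(\delta^{L+1}).$$

So $b=O(\delta^{L+1})$ on the event, and

$$F_G(\epsilon)\gtrsim\epsilon^{N(L+3)/(L+1)}.$$

The ratio of this exponent to $2N-L+1$ tends to $1/2$ as $L\to\infty$. ∎

## Appendix E: Proof of Theorem 4

**Part 1.** Given a parameter $\theta$ for $G$ and a number $\alpha\ne1$, give the lag arrow coefficient $\alpha$ and multiply all other coefficients into $Y_1$ by $1-\alpha$. This is the partial adjustment form familiar from mean-stationary dynamic panels (Blundell and Bond, 1998). The new outcome $Y_1^+$ satisfies

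$$Y_1^+-Y_0=(1-\alpha)\Delta+\alpha\,\varepsilon_{Y_1},$$

so the new value of $b$ is $|1-\alpha|$ times the old one.

The map from $(\theta,\alpha)$ to the new parameter is injective and preserves parallel trends. The parameter space gains one dimension and the solution set gains at least one, so $c(G^+)\le c(G)$. For $\alpha\in[0,1/2]$, the map sends the old box into the new one, with Jacobian at least $2^{-|V|}$. This gives $F_{G^+}\gtrsim F_G$. The drop from $n$ to one is the case $n_3=n$, $n_1=n_4=0$ of Section 5.

Now let $\theta$ be faithful, and consider the d-connections of $G^+$ among nodes of $V$. Those not involving $Y_1$ are as in $G$, and their covariances are unchanged.

Suppose $Y_1$ is d-connected to $v$ given $B$. Then

$$\operatorname{Cov}(Y_1^+,X_v\mid X_B)=\alpha\operatorname{Cov}(Y_0,X_v\mid X_B)+(1-\alpha)\operatorname{Cov}(Y_1,X_v\mid X_B).$$

If the connecting path begins with the lag arrow, the first covariance on the right is nonzero. Otherwise the second is. So the left side vanishes for at most one $\alpha$, and this value does not depend on $\omega_{Y_1}$. Exclude these finitely many values of $\alpha$.

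Suppose finally that $v$ and $v'$ are d-connected given $B\cup\{Y_1\}$, where $Y_1\notin B$. Then either they are d-connected given $B$, or both are d-connected to $Y_1$ given $B$. Otherwise one of them, say $v$, would be d-separated from $\{v',Y_1\}$ by $B$, and hence from $v'$ by $B\cup\{Y_1\}$. Their covariance given $X_B$ and $Y_1^+$ is

$$\operatorname{Cov}(X_v,X_{v'}\mid X_B)-\frac{\operatorname{Cov}(X_v,Y_1^+\mid X_B)\operatorname{Cov}(X_{v'},Y_1^+\mid X_B)}{\operatorname{Var}(Y_1^+\mid X_B)}.$$

The first term or the numerator is nonzero, and $\omega_{Y_1}$ enters only as a summand of the denominator. So this covariance vanishes for at most one value of $\omega_{Y_1}$, a parameter that does not affect parallel trends.

Let $W$ be the set of faithful solutions for $G$, assumed nonempty, and let $W_0$ be its projection omitting $\omega_{Y_1}$. Each point of $W_0$ yields faithful solutions for $G^+$ for a two-dimensional set of pairs $(\alpha,\omega_{Y_1})$. These solutions form a set of dimension $\dim W_0+2\ge\dim W+1$. Hence $c_f(G^+)\le c_f(G)$.

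**Part 2.** The set $pa(Y_1)$ is sufficient for $Y_1$, so it contains a minimally sufficient set. Under Condition 2, that set is also sufficient for $Y_0$. This proves the assertion about Conditions 1–3.

Let $M\subseteq pa(Y_1)$ be sufficient for both outcomes in $G$. An open path given $M$ from an outcome to $P\setminus M$ would avoid $A$, and could be extended to an open path to $A$. So $M$ d-separates $\{Y_0,Y_1\}$ from $P\setminus M$ in $G$. The same holds in $G^+$, because the part of an open path from its last outcome onward would be open in $G$.

In both models, therefore,

$$\mathbb E(\Delta\mid X_P)=\mathbb E\{g(X_M)\mid X_P\},\qquad g(m)=\mathbb E(\Delta\mid X_M=m).$$

By (1), $b=\|g\|_\phi$ for a seminorm that depends only on $\phi$ and is the same in both models. Moreover,

$$g(m)=\sum_x\Pr\nolimits_\phi(x\mid m)\,\mu(m,x)-\mathbb E_\phi(Y_0\mid X_M=m), \tag{5}$$

where $x$ ranges over the values of the parents of $Y_1$ outside $M$.

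For each $m$, replace one coordinate $\mu(m,x)$ by $g(m)$. By (5), this is an invertible rational change of coordinates. In either model, the solution set becomes the product of $\{(\phi,g):\|g\|_\phi=0\}$ with the space of the remaining coordinates. The two codimensions agree.

For the probabilities, condition on $\phi$. The values $g(m)$ are then independent. The sum in (5) is a convex combination of some number $n$ of independent uniform variables on $[-r,r]$. Its density is symmetric and unimodal. It is at most $n/(2r)$, because some weight is at least $1/n$.

Put $\eta=(r-\max|Y_0|)/2$. The sum lies in $[r-\eta,r]$ with probability at least $(\eta/2r)^n$. By unimodality, its density is at least $\eta^{-1}(\eta/2r)^n$ on $[-r+\eta,r-\eta]$. Hence, uniformly in $\phi$, the density of $g(m)$ is bounded above, is supported in $[-2r,2r]$, and is bounded below on $[-\eta,\eta]$.

The set $C=\{g:\|g\|_\phi\le\epsilon\}$ is convex and contains zero. Scaling by $\eta/(2r)$ maps its intersection with the cube of half-width $2r$ into its intersection with the cube of half-width $\eta$. In both models, $\Pr(b\le\epsilon\mid\phi)$ is thus within constant factors of the volume of the latter intersection, uniformly in $\phi$ and $\epsilon$. Integrating over $\phi$ gives $F_{G^+}\asymp F_G$.

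**Part 3.** In $G$, parallel trends says that $\mu(u_4)-\mathbb E(Y_0\mid U_3=u_3)$ is constant, so both terms must be constant. These are $2(n-1)$ independent linear equations, and they have a solution with positive tables.

In $G^+$, let $\Pi$ be the $n\times n$ table of $Y_0$ given $U_3$, and let $\nu$ be the matrix with entries $\mu(y,u_4)-y$. Parallel trends says that all entries of $\Pi\nu$ are equal.

Suppose $\Pi$ has rank $\rho$. Since its rows sum to one, the solutions $\nu$ are sums of a constant matrix and a matrix with columns in $\ker\Pi$. They form a subspace of dimension $n(n-\rho)+1$, and so of codimension $n\rho-1$. Positive stochastic matrices of rank $\rho$ have the usual codimension $(n-\rho)^2$, because rescaling rows preserves rank. Hence

$$c_{np}(G^+)=\min_{1\le\rho\le n}\{(n-\rho)^2+n\rho-1\}\ge\tfrac34n^2-1.\qquad∎$$
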